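# STOCHASTIC APPROXIMATION AND A COMPUTATIONAL CRAMÉR–RAO BOUND

Claude

*Autonomous unpublished manuscript*

Fabian (1973) showed that a Robbins–Monro (RM) procedure with transformed observations attains the Cramér–Rao bound even if the error density is unknown. In many dimensions the optimal transformation may be too hard to compute. This paper determines what replaces the bound when computation is limited. The errors have a smooth symmetric density, and the dimension, the regularity constants and $1/\varepsilon$ are at most a small power of the sample size.

For every $s$ there is one transformation, of circuit size polynomial in $s$ and these quantities, whose RM procedure matches the local average risk of every estimator of circuit size $s$ within a factor $1+\varepsilon$. In each direction, and up to a polynomial change of $s$, its information is the least Fisher information of a law computationally indistinguishable from the error law. Without knowledge of the density, a single polynomial-time procedure attains the normalized risk of every polynomial-time estimator, at polynomially larger sample sizes. For efficiently samplable families of errors with a normal component, this procedure always reaches the classical bound (for most members, in infinitely many dimensions) if and only if one-way functions do not exist.

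## 1. Introduction

In the problem of Robbins and Monro (1951), the root $\theta$ of a function $f$ is sought from observations $Y=f(x)+V$ taken at points $x$ of our choice. Let the errors have density $g$ and score $\rho=-\nabla g/g$. In one dimension, Abdelhamid (1973) and Anbar (1973) found that the recursion $X_t=X_{t-1}-at^{-1}h(Y_t)$ is best with $h=\rho$, and that it then reaches the Cramér–Rao bound. Fabian (1973) obtained the same limit for an unknown symmetric unimodal $g$. Thus a simple recursion is as good as any estimator, its variance is given by Fisher information, and knowledge of $g$ is asymptotically worthless.

These results concern a fixed $g$. In a large dimension $p$ the score may be beyond any reasonable computation, even if $g$ is known. We ask what remains of the three conclusions when both the number of observations and the amount of computation are polynomial in $p$. An estimator may process all the observations jointly, by spectral or lattice methods for example. It is not evident that its performance can be reproduced by transforming the observations one at a time.

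We assume a symmetric density satisfying quantitative moment and smoothness conditions, and a sample size exceeding a fixed power of the constants involved. The first conclusion then survives: up to a polynomial increase in computation, RM procedures are optimal among all algorithms, with the exact constant and the same number of observations. The second survives if Fisher information is replaced by *pseudo-information*, the least information of a law that small circuits cannot tell from the true one. Both statements are in Theorem (4.1), which uses no complexity conjecture.

The third conclusion splits in two. One polynomial-time procedure, which does not know $g$, attains the normalized risk of every polynomial-time estimator once the sample is polynomially larger (Theorem (4.2)). Whether it attains the classical bound for efficiently samplable errors with a normal component is decided by the existence of one-way functions (Theorem (4.3)). If they exist, ignorance of $g$ can cost any given power of $p$ in variance.

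Earlier finite-sample results on efficient location estimation in high dimension, such as those of Gupta, Lee and Price (2023), use the score of the smoothed density and do not bound the cost of evaluating it. Sharp computational limits are known for restricted classes of algorithms in other problems (Celentano, Montanari and Wu (2020), Kunisky (2024)). Song (2024) showed that scores can be cryptographically hard to estimate.

The closest work known to us is in complexity theory. Pseudo-information is modeled on the pseudoentropy of Håstad, Impagliazzo, Levin and Luby (1999), whose conditional version was characterized by Vadhan and Zheng (2012). Marcussen, Putterman and Vadhan (2025) used a pseudo-Hellinger distance to describe, up to constant factors, how many observations are needed to distinguish two laws efficiently. We know of no earlier computational information bound for estimation that is attained with its exact constant. The sources of our tools are given in (5.4).

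Section 2 states the assumptions. Section 3 proves an information inequality, a risk bound for the recursion and a duality theorem. The main results are in Section 4, and Section 5 discusses their scope.

## 2. Assumptions and notation

Throughout, $B\ge\max(p,2)$ is an integer. A prime on a vector or matrix denotes transposition. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $e_1,\dots,e_p$ are the coordinate vectors. Symmetric matrices are ordered as quadratic forms, and a number in a matrix formula stands for that multiple of the identity. We write $G\varphi=\int\varphi\,dG$. The *odd part* of $\varphi$ is $\frac12(\varphi(y)-\varphi(-y))$.

**(2.1) ASSUMPTION.** The function $f:R^p\to R^p$ is measurable, $|\theta|\le B/2$, and for a matrix $A$ and all $x$,
$$(x-\theta)'f(x)\ge B^{-1}|x-\theta|^2,\qquad |f(x)|\le B|x-\theta|,\qquad |f(x)-A(x-\theta)|\le B|x-\theta|^2 .$$
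In particular $\|A\|\le B$ and $\|A^{-1}\|\le B$.

**(2.2) ASSUMPTION.** An observation at $x$ is $f(x)+V$, where $V$ is independent of the past and has law $G$. The density $g$ of $G$ is twice continuously differentiable and $g(-y)=g(y)$. With $\rho=-\nabla g/g$ on $\{g>0\}$,
$$E|V|^2\le B^2,\qquad G|\rho|^4\le B^4,\qquad \int\|\nabla^2g\|\le B^2 .$$

Since $\int|\nabla g|\le B$, Taylor's formula applied to $g$ gives, for measurable $|\varphi|\le1$,
$$|E\varphi(V+x)-G\varphi|\le B|x|,\qquad |E\varphi(V+x)-G\varphi-x'G(\varphi\rho)|\le B^2|x|^2. \tag{1}$$
In particular $v'V$ has a density bounded by $B$ for every unit vector $v$.

**(2.3) INFORMATION.** Put $I(G)=G(\rho\rho')$. A *transformation* is a bounded odd measurable map $h:R^p\to R^p$. With $L=G(h\rho')$ and $S=G(hh')$, its information is
$$J(h)=L+L'-S=I(G)-G[(\rho-h)(\rho-h)'] .$$
Suppose $J(h)\ge\kappa>0$. Then $\|L^{-1}\|\le2/\kappa$, and $S$ is invertible because $x'Sx=0$ implies $x'L=0$. Expanding $(L-S)'S^{-1}(L-S)\ge0$ gives
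$$L^{-1}SL'^{-1}\le J(h)^{-1}. \tag{1}$$

For an arbitrary law $Q$ and a unit vector $v$, let
$$I_v(Q)=\sup_u Q(2\partial_vu-u^2),$$
the supremum being over bounded $C^1$ functions with bounded gradient. For a smooth density this is the usual Fisher information for shifts along $v$. It is convex in $Q$ and is not increased by convolution.

**(2.4) COMPUTATION.** A function has *size* $s$ if it is computed by a Boolean circuit with at most $s$ gates, with dyadic output. The circuit reads each real argument after clipping it to $[-2^s,2^s]$ and rounding it toward zero to a multiple of $2^{-s}$. A circuit may depend on $G$ in any way. An *algorithm* is one fixed program, which may toss coins and request such readings.

A law $Q$ is *$s$-indistinguishable* from $G$ if $|QD-GD|\le1/s$ for every $\{0,1\}$-valued $D$ of size $s$. By averaging, the same then holds for circuits that toss coins. The *pseudo-information* is
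$$I_v^s(G)=\inf\{I_v(Q): Q\text{ is }s\text{-indistinguishable from }G\}.$$

We describe computations with exact real numbers. Each consists of polynomially many calls of given circuits or algorithms, draws of normal or uniform variables, and arithmetical operations that together magnify errors at most exponentially. Every random real number passed to a called circuit has a polynomially bounded density, so it is rarely near a point where its reading changes. Polynomially many digits therefore reproduce the exact result up to an exponentially small error, outside an event of exponentially small probability. All our estimates have polynomial slack, and these errors are omitted. Readings commute with a change of sign, so computed odd parts are exactly odd.

**(2.5) RISKS.** For a procedure that returns $X_N$ after at most $N$ observations, put
$$R_N(f)=A\,E[(X_N-\theta)(X_N-\theta)']\,A'.$$
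Classical efficiency corresponds to $NR_N(f)\approx I(G)^{-1}$.

Lower bounds are proved in the case $f(x)=x-\theta$, with $f$ known apart from $\theta$. There $x-Y$ is distributed as $\theta+V$ whatever $x$ is, so every sequential procedure is an estimator of location. An *estimator* is a possibly randomized function $T$ of $\theta+V_1,\dots,\theta+V_n$ with values in $[-B,B]^p$. Its *local average risk* is
$$R(T)=E(T-\theta)(T-\theta)',$$
where $\theta$ is normal with mean zero and covariance $n^{-1/2}$, independently of the errors.

## 3. Preliminary results

Assumption (2.2) is in force in this section.

**(3.1) LEMMA.** *Let $\varphi=(\varphi_1,\dots,\varphi_k)'$ consist of odd functions bounded by 1. For $\lambda>0$ put*
$$C=G(\rho\varphi')[G(\varphi\varphi')+\lambda]^{-1},\qquad h=C\varphi,\qquad S=G(hh').$$
*Then $C$ minimizes $G|\rho-C\varphi|^2+\lambda\|C\|_F^2$, the minimum is at most $B^2$, and*
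$$|G[(\rho-h)\varphi_j]|\le B\lambda^{1/2},\qquad G[(\rho-h)h']\ge0,\qquad S\le J(h)\le I(G). \tag{1}$$
*Let $\chi_j(y)$ be $y_j/(4B)$ clipped to $[-1,1]$. If $|G[(\rho-h)\chi_j]|\le(64B^2)^{-1}$ for all $j\le p$, then $S\ge(2B^2)^{-1}$.*

PROOF. The normal equations of the minimization are $G[(\rho-h)\varphi']=\lambda C$, and the zero matrix gives a value at most $B^2$. This yields the first inequality. It also gives $G[(\rho-h)h']=\lambda CC'$, whence $J(h)=S+2\lambda CC'$.

Put $\bar V=4B\chi(V)$. By integration by parts, $E\bar V\rho(V)'$ is diagonal with entries $P(|V_j|<4B)\ge15/16$. Hence $\|E\bar Vh(V)'-1\|\le1/8$. For a unit vector $x$, the Schwarz inequality gives $(7/8)^2\le B^2x'Sx$. ∎

The next lemma shows that the information inequality for a given estimator needs only the part of the score that is correlated with one function, derived from that estimator.

**(3.2) LEMMA.** *Let $T$ be an estimator based on $n$ observations and put*
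$$\tau(y)=\sum_{i=1}^nE(T\mid V_i=y).$$
*Let $h$ be a transformation with $S=G(hh')\le B^2$ and $\|G[\tau(\rho-h)']\|\le\delta\le\frac12$. Then*
$$[nR(T)]^{-1}\le S+n^{-1/2}+8B^2\delta .$$

PROOF. The gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the observations is $\xi=\sum\rho(V_i)-n^{1/2}\theta$. Integration by parts in $\theta$ gives $E(T-\theta)\xi'=1$.

Put $\zeta=\sum h(V_i)-n^{1/2}\theta$ and $\Delta=G[\tau(\rho-h)']$. Since $Gh=0$ and $\theta$ is independent of the errors,
$$E\zeta\zeta'=nS+n^{1/2},\qquad E(T-\theta)\zeta'=1-\Delta .$$
The matrix Schwarz inequality gives $R(T)\ge(1-\Delta)(nS+n^{1/2})^{-1}(1-\Delta)'$. Invert this and use $\|(1-\Delta)^{-1}-1\|\le2\delta$. The two outer factors change $S+n^{-1/2}$ by at most $6\delta(B^2+1)\le8B^2\delta$ in norm. ∎

**(3.3) THE RM PROCEDURE.** The inputs are $p$, $B$, $N$ and a transformation $h$. Put $t_0=\lceil N^{0.9}\rceil$ and $\eta=N^{-0.2}$. To *estimate a mean* is to take the coordinatewise median of $\lceil N^{0.001}\rceil$ averages, each over $\lceil N^{0.879}\rceil$ new observations.

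(a) *The starting point.* Starting at $0$, repeat $\lceil N^{0.01}\rceil$ times the step $x\mapsto x-B^{-3}\hat f(x)$, where $\hat f(x)$ is the estimated mean of $Y$ at $x$. Call the result $\tilde x$.

(b) *The gain.* Form the matrix whose $j$th column is $\eta^{-1}$ times the estimated mean of $h(Y)$ at $\tilde x+\eta e_j$. Let $\Gamma$ be its inverse. Here and below, an inverse that does not exist or has an entry exceeding $N$ in absolute value is replaced by $0$.

(c) *The recursion.* Put $X_{t_0}=\tilde x$. For $t_0<t\le N$, observe $Y_t$ at $X_{t-1}$ and set
$$X_t=X_{t-1}-t^{-1}\Gamma h(Y_t).$$
Finally clip $X_N$ to $[-B,B]^p$.

**(3.4) LEMMA.** *There is an absolute constant $c$ with the following property. If Assumption (2.1) holds, $B\le K$, $|h|\le K$, $J(h)\ge1/K$ and $N\ge K^c$, then procedure (3.3) satisfies*
$$NR_N(f)\le J(h)^{-1}+N^{-0.01}.$$

PROOF. Take $c$ so large that each fixed power of $K$ and each absolute constant occurring below is at most $N^{0.001}$. Steps (a) and (b) then use fewer than $t_0$ observations. Apply Chebyshev's inequality to the averages and Hoeffding's to the medians. Outside an event of probability $N^{-3}$, every estimated mean has error at most $N^{-0.43}$. Because of the final clipping, events of such probability contribute at most $N^{-1}$ to $NR_N(f)$.

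(i) By (2.1), $|x-B^{-3}f(x)-\theta|^2\le(1-B^{-4})|x-\theta|^2$. Therefore
$$|\tilde x-\theta|\le B\exp(-N^{0.01}/(2B^4))+2BN^{-0.43}\le N^{-0.42}.$$
Put $F(x)=Eh(f(x)+V)$. By (2.1) and (2.2.1),
$$|F(x)-LA(x-\theta)|\le N^{0.001}|x-\theta|^2 .$$
So the matrix formed in (b) is within $N^{-0.19}$ of $LA$, and $\|\Gamma-(LA)^{-1}\|\le N^{-0.18}$. Consequently
$$|\Gamma F(x)-(x-\theta)|\le N^{-0.17}|x-\theta|\qquad\text{if }|x-\theta|\le N^{-0.3}. \tag{1}$$

(ii) Condition on such an outcome of (a) and (b). Put $d_t=X_t-\theta$ and $M_t=\sum_{t_0<u\le t}\Gamma[h(Y_u)-F(X_{u-1})]$. Before the final clipping,
$$td_t=t_0d_{t_0}-M_t-\sum_{t_0<u\le t}[\Gamma F(X_{u-1})-d_{u-1}].$$
By Azuma's inequality, $\max_t|M_t|\le N^{0.51}$ outside an event of probability $N^{-3}$. Induction using (1) then shows that $|td_t|\le2N^{0.51}$ and that the last sum has norm at most $N^{0.35}$. Hence $|d_t|\le2N^{-0.39}$, the clipping is inactive, and
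$$|Nd_N+M_N|\le3N^{0.48}. \tag{2}$$

By (2.2.1), the conditional second moment of $h(Y_u)$ is within $N^{0.001}\min(1,|d_{u-1}|)$ of $S$. Thus $EM_NM_N'\le N\Gamma S\Gamma'+N^{0.7}$. Together with (2) and the bound on $\Gamma-(LA)^{-1}$, this gives $NR_N(f)\le L^{-1}SL'^{-1}+N^{-0.01}$. Now apply (2.3.1). ∎

The following theorem turns tests that reject all laws of small information into a computable function that extracts the information.

**(3.5) THEOREM.** *Let $v$ be a unit vector, $s\ge1$ and $0<\delta\le1$. There are a law $Q$ and a real function $u$ such that $|QD-GD|\le\delta$ for every $\{0,1\}$-valued $D$ of size $s$, and*
$$I_v(Q)\le G(2u\,v'\rho-u^2)+\delta .$$
*The size of $u$ and $\sup|u|$ are at most $(sB/\delta)^c$, with an absolute constant $c$.*

PROOF. (i) *The law $Q$.* Let $\mathcal D$ be the convex hull of the finitely many tests of size $s$, the zero function, and their complements. Put $K=2(B^2+1)/\delta$ and $\ell=\delta/(2B)$. Let $\bar D(y)=ED(y+\ell Uv)$, with $U$ uniform on $(0,1)$. For laws $P$ with $I_v(P)<\infty$, set
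$$\Lambda(P,D)=I_v(P)+K(P\bar D-G\bar D).$$
This is convex in $P$ and affine in $D$, and $\mathcal D$ is a polytope. The minimax theorem gives
$$j:=\inf_P\max_D\Lambda(P,D)=\max_D\inf_P\Lambda(P,D).$$
The choices $D=0$ and $P=G$ show that $0\le j\le B^2$.

Take $P$ with $\max_D\Lambda(P,D)\le j+\delta/4$. Then $I_v(P)\le j+\delta/4$, and $|P\bar D-G\bar D|\le\delta/2$ for all $D$. Let $Q$ be the convolution of $P$ with the law of $\ell Uv$. We have $QD=P\bar D$ and, by (2.2.1), $|G\bar D-GD|\le\delta/2$. So $Q$ passes the tests as required, and $I_v(Q)\le j+\delta/4$. It remains to construct $u$ with
$$G(2u\,v'\rho-u^2)\ge j-\delta/2. \tag{1}$$

(ii) *An inequality on each line.* Let $D$ attain the outer maximum, and put $q=K\bar D$ and $\mu=j+Gq$. Then $0\le q\le K$ and $0\le\mu\le2K$. Along $v$, the function $q$ is Lipschitz with constant $K/\ell$. Moreover $I_v(P)+Pq\ge\mu$ for all $P$.

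Apply this to a law on the line $\{z+tv\}$, $z\perp v$, with density proportional to $\psi^2(t)$. Its information is at most $4\int\dot\psi^2/\int\psi^2$, where a dot denotes $d/dt$. Thus, for every $z$ and every positive, continuous, piecewise smooth $\psi$ with exponential tails,
$$\int[4\dot\psi^2+(q(z+tv)-\mu)\psi^2]\,dt\ge0. \tag{2}$$

(iii) *The function $u$.* We solve approximately the Riccati equation $2\dot w-w^2=\mu-q$ on each line. Put $\gamma=\delta/8$, and take a grid $t_i$ of mesh $\eta$ on $[-t_*,t_*]$, with $(12K^{3/2}+K/\ell)\eta\le\gamma/2$. With independent uniform $U_1,\dots,U_M$, put
$$q_i=\frac KM\sum_{l=1}^MD(z+(t_i+\ell U_l)v).$$
Here each occurrence of the mixture $D$ is replaced by one of its components, drawn independently according to its weight. All these draws are the same for every point $y=z+tv$. Call $z$ *good* if $|q_i-q(z+t_iv)|\le\gamma/2$ for all $i$.

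By the inequalities of Chebyshev and Hoeffding, we can take $t_*$, $1/\eta$ and $M$ polynomial in $B/\delta$ so that, with $V=z+tv$,
$$P(|t|>t_*\text{ or }z\text{ is not good})\le\gamma/(13K). \tag{3}$$

Start with $w(-t_*)=-K^{1/2}$. Let $w(t_{i+1})$ be
$$w(t_i)+\tfrac12\eta\,[w(t_i)^2+\mu-q_i-2\gamma],$$
clipped to $[-2K^{1/2},2K^{1/2}]$. Interpolate linearly, extend by constants outside the grid, and put $u(z+tv)=w(t)$. On every line, $|w|\le2K^{1/2}$ and $|\dot w|\le3K$. On a good line, until clipping first occurs,
$$\mu-q-3\gamma\le2\dot w-w^2\le\mu-q-\gamma. \tag{4}$$

(iv) *On a good line clipping never occurs.* One step moves $w$ by less than $\frac12K^{1/2}$, so it is enough to show that $w$ reaches neither $-\frac32K^{1/2}$ nor $K^{1/2}$. Near the first value, (4) gives $\dot w>0$, so that value cannot be reached from above.

Suppose $w$ first reaches $K^{1/2}$ at $\bar t$. On $[-t_*,\bar t\,]$ put $\psi(t)=\exp(-\frac12\int_{-t_*}^tw)$. By (4),
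$$4\dot\psi^2+(q-\mu)\psi^2\le(2w^2-2\dot w-\gamma)\psi^2=-2\frac d{dt}(w\psi^2)-\gamma\psi^2 .$$
The integral over this interval is therefore strictly less than $-2K^{1/2}[\psi^2(-t_*)+\psi^2(\bar t)]$. Continue $\psi$ beyond each endpoint with exponential decay at rate $\frac12K^{1/2}$. Since $q-\mu\le K$, each tail contributes at most $2K^{1/2}$ times the value of $\psi^2$ at its endpoint. The total is negative, contrary to (2).

(v) Hence (4) holds on all of $[-t_*,t_*]$ for good $z$. Everywhere, $|2\dot w-w^2|\le10K$ and $|\mu-q-3\gamma|\le3K$. Integrate by parts along $v$, average over the draws and use (3):
$$E\,G(2u\,v'\rho-u^2)=E\,G(2\partial_vu-u^2)\ge\mu-Gq-4\gamma=j-\delta/2 .$$
Computing $u$ takes polynomially many arithmetical operations and calls of tests of size $s$. Pass to finite precision as in (2.4), and then fix the draws at their most favorable values. This gives (1), up to an error covered by the remaining slack $\delta/4$. ∎

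## 4. The main results

**(4.1) THEOREM.** *There is an absolute constant $c$ with the following property. Suppose Assumption (2.2) holds, $s\ge1$ and $0<\varepsilon<1$, and put $s^*=\lceil(sB/\varepsilon)^c\rceil$. Then there is a transformation $h$ of size $s^*$, with $|h|\le(B/\varepsilon)^c$, such that $J=J(h)$ satisfies $(3B^2)^{-1}\le J\le I(G)$ and the following hold.*

(a) *If $(B/\varepsilon)^c\le n\le s$, every estimator $T$ of size $s$ based on $n$ observations has*
$$nR(T)\ge(1-\varepsilon)J^{-1}.$$

(b) *If $n\ge(B/\varepsilon)^c$ and Assumption (2.1) holds, the RM procedure (3.3) with this $h$ has*
$$nR_n(f)\le(1+\varepsilon)J^{-1}.$$

(c) *For every unit vector $v$,*
$$I_v^s(G)\le(1+\varepsilon)v'Jv,\qquad I_v^{s^*}(G)\ge(1-\varepsilon)v'Jv .$$

The transformation in (4.1) depends on $G$, as its competitors may. We turn to algorithms. A *polynomial-time estimator* is an algorithm that receives $p$, $B$, $n$ and the observations, and computes an estimator in time polynomial in $nB$.

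**(4.2) THEOREM.** *Procedure (4.4) below is given only $p$, $B$ and $N$, and runs in time polynomial in $NB$. For every polynomial-time estimator $T$ there is a constant $c=c(T)$ such that, for all $f$ and $G$ satisfying Assumptions (2.1) and (2.2) and all $0<\varepsilon<1$,*
$$NR_N(f)\le(1+\varepsilon)\,nR(T)\qquad\text{whenever }n\ge(B/\varepsilon)^c\text{ and }N\ge n^c .$$
*Here $R(T)$ is the risk of $T$ with $n$ observations under the same $G$.*

A *samplable family* is given by a deterministic algorithm running in time polynomial in $p$. From $p$ and two bit strings $\kappa,\omega$ of polynomial length, it computes a vector $w(\kappa,\omega)\in R^p$ of polynomially bounded norm. The member $G_\kappa$ with *key* $\kappa$ is the law of $V=W+Z$. Here $W=\pm w(\kappa,\omega)$, the sign and $\omega$ are uniform, $Z$ is standard normal, and the three are independent.

For such a law, $\rho(V)=E(Z\mid V)$ and $(\nabla^2g/g)(V)=E(ZZ'-1\mid V)$. Hence $I(G_\kappa)\le1$, and (2.2) holds with a polynomial $B=B(p)$. We take this $B$ to exceed $|w|$ and the length of $\kappa$.

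A sequence is *negligible* if it is $o(p^{-b})$ for every $b$. A polynomial-time function on bit strings is *one-way* if every polynomial-time algorithm, given $p$ and the image of a uniform string of length $p$, finds a preimage with negligible probability.

**(4.3) THEOREM.** (a) *Suppose one-way functions do not exist. For every samplable family and every $b>0$ there is a $c$ such that the following holds for infinitely many $p$. For all but a fraction $p^{-b}$ of the keys, all $N\ge p^c$ and all $f$ satisfying (2.1), procedure (4.4) has*
$$NR_N(f)\le(1+p^{-b})I(G_\kappa)^{-1}.$$

(b) *Suppose one-way functions exist. For every integer $b\ge1$ there is a samplable family with the following two properties. For large $p$, a transformation computable in polynomial time from the key has $1-1/p\le J(h)\le I(G_\kappa)\le1$. Yet for every polynomial-time estimator $T$ and every integer $c\ge4b$, with $n=p^c$,*
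$$nR(T)_{pp}\ge p^b$$
*for all but a negligible fraction of the keys.*

*Consequently the conclusion of* (a) *holds if and only if one-way functions do not exist.*

**(4.4) THE ADAPTIVE PROCEDURE.** Put $k=\lfloor N^a\rfloor$, where $a>0$ is a sufficiently small absolute constant. Fix a universal machine that simulates any program with polynomial slowdown and a constant increase in length. List its programs in order of length.

(a) *The reference sample.* Find $\tilde x$ as in (3.3.a). Take $k$ observations at $\tilde x$ and toss $k$ coins.

(b) *The functions $\varphi_j$.* For $j\le k$, run the $j$th program for $k$ steps with access to $y$, the reference sample and the coins. Clip its output to $[-1,1]$, using $0$ if there is none. Let $\varphi_j$ be the odd part of the resulting function of $y$.

(c) *The transformation.* With new observations at $\tilde x$, estimate $G(\varphi\varphi')$ by the estimated mean of $\varphi(Y)\varphi(Y)'$. Estimate the $j$th column of $G(\varphi\rho')$ by $\eta^{-1}$ times the estimated mean of $\varphi(Y+\eta e_j)$, where $\eta=N^{-0.2}$. Substitute these in the formula of (3.1) with $\lambda=1/k$, obtaining $\hat C$. Put $\hat h=\hat C\varphi$.

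(d) *The recursion.* Run procedure (3.3) with $\hat h$ on $N-\lceil N^{0.9}\rceil$ further observations.

If $N$ is too small for these steps, return $0$.

**(4.5) PROOF OF THEOREM (4.1).** Put $\varepsilon_1=\varepsilon/(100B^2)$ and $s_1=\lceil(sB/\varepsilon)^{c_1}\rceil$, with a large absolute constant $c_1$.

(i) *Construction of $h$.* Start with the empty list, and at each stage form the function $h_0$ of Lemma (3.1) with $\lambda=1$. Suppose some $\varphi$ of size $s_1$, with $|\varphi|\le1$, gives a vector $\beta=G[(\rho-h_0)\varphi]$ with $|\beta|>1/s_1$. Since $\rho-h_0$ is odd, the odd part of $\varphi$ gives the same $\beta$. Append this odd part to the list. Giving it the coefficient $\beta/2$ lowers the minimized expression by at least $|\beta|^2/2$. The process therefore stops after at most $2B^2s_1^2$ stages, with
$$|G[(\rho-h_0)\varphi]|\le1/s_1\qquad\text{for all }\varphi\text{ of size }s_1\text{ with }|\varphi|\le1. \tag{1}$$
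The coefficients satisfy $\|C\|_F\le B$, so $h_0$ has size polynomial in $s_1$. By (1) and Lemma (3.1), $S_0=G(h_0h_0')\ge(2B^2)^{-1}$.

Put $H=B^3/\varepsilon_1$, and let $h=h_0$ where $|h_0|\le H$ and $h=0$ elsewhere. Since $G|h_0|^2\le B^2$, the Schwarz and Chebyshev inequalities give $G(|\rho|^2;|h_0|>H)\le B^3/H$. Hence
$$J\ge J(h_0)-\varepsilon_1\ge S_0-\varepsilon_1\ge(3B^2)^{-1},\qquad S_0+2\varepsilon_1\le(1+\varepsilon)J. \tag{2}$$
Assertion (b) follows from Lemma (3.4) with $K=H$, a number that does not depend on $s$.

(ii) *Proof of* (a). Fix $\theta$, the coins of $T$ and all the errors except $V_i$. Each coordinate of $T/B$ is then a function of $V_i$ to which (1) applies. Averaging over what was fixed and summing over $i$ gives
$$\|G[\tau(\rho-h_0)']\|\le nBp^{1/2}/s_1 .$$
By Lemma (3.2) and (2), $[nR(T)]^{-1}\le S_0+2\varepsilon_1\le(1+\varepsilon)J$.

(iii) *The first inequality in* (c). Use Theorem (3.5) with $\delta=\min(1/s,\varepsilon_1)$. If $c_1$ is large, (1) applies to $u$ divided by its bound, for every $v$. Therefore
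$$I_v(Q)\le G(2u\,v'h_0-u^2)+2\varepsilon_1\le v'S_0v+2\varepsilon_1\le(1+\varepsilon)v'Jv .$$

(iv) *The second inequality in* (c). Put $u=v'h$ and, for $0<\eta<1$,
$$\Phi(P)=\frac2\eta\,[Pu(\cdot+\eta v)-Pu]-\frac1\eta\int_0^\eta Pu^2(\cdot+tv)\,dt .$$
Let $\tilde P$ be the convolution of $P$ with the centered normal law of covariance $\eta^4$, and let $\tilde\rho$ be its score. Then
$$\Phi(\tilde P)=\frac1\eta\int_0^\eta\tilde P[2u(\cdot+tv)\,v'\tilde\rho-u^2(\cdot+tv)]\,dt\le I_v(\tilde P)\le I_v(P).$$
By (2.2.1), $\Phi(\tilde G)=v'Jv+O(H^2B^2\eta)$. Choose $1/\eta$ polynomial in $B/\varepsilon$ so that this error is at most $\varepsilon_1$.

After rescaling, each of the three expectations in $\Phi(\tilde P)$ is the acceptance probability under $P$ of a randomized circuit of size polynomial in $s_1$. So if $Q$ is $s^*$-indistinguishable from $G$ and $c$ is large, then $|\Phi(\tilde Q)-\Phi(\tilde G)|\le\varepsilon_1$. It follows that $I_v(Q)\ge v'Jv-2\varepsilon_1\ge(1-\varepsilon)v'Jv$. ∎

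**(4.6) PROOF OF THEOREM (4.2).** The running time is polynomial by construction.

(i) *A bound for the risk of the procedure.* Suppose $k$ exceeds a sufficiently large fixed power of $B$. Let $h=C\varphi$ be the exact function of Lemma (3.1) for the list (4.4.b) and $\lambda=1/k$. Then
$$|G[(\rho-h)\varphi_j]|\le Bk^{-1/2}\qquad(j\le k). \tag{1}$$
The functions $\chi_j$ have programs of length $O(\log B)$ and running time polynomial in $B$, so they are on the list. Thus $J(h)\ge(2B^2)^{-1}$, whatever the reference sample is.

Argue as in (3.4.i). Outside an event of probability $O(N^{-3})$ we have $|f(\tilde x)|\le BN^{-0.42}$, and by (2.2.1) the matrices estimated in (4.4.c) have errors at most $N^{-0.19}$. For small $a$ this gives
$$\|J(\hat h)-J(h)\|\le N^{-0.1},\qquad |\hat h|\le2Bk .$$
Lemma (3.4) applies conditionally to step (d), with $K=k^3$.

The reference sample is within $kB^2N^{-0.42}$, in total variation, of a sample from $G$. Let $E^*$ denote expectation over the coins and over a reference sample drawn exactly from $G$. Since $J(h)^{-1}\le2B^2$, we conclude that
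$$NR_N(f)\le E^*J(h)^{-1}+k^{-1}. \tag{2}$$

(ii) *Comparison with $T$.* We may assume $B\le n^{0.1}$. Take $M=n^{10}$ disjoint groups $V_{l1},\dots,V_{ln}$ from the reference sample. From the coins, generate independent copies $\theta_l$ of the prior and independent randomizations of $T$. Put
$$\hat\tau(y)=\frac1M\sum_{l=1}^M\sum_{i=1}^nT(\theta_l+V_{l1},\dots,\theta_l+y,\dots,\theta_l+V_{ln}),$$
with $y$ in place $i$. Then $E^*\hat\tau=\tau$ and $E^*G|\hat\tau-\tau|^2\le n^2B^2p/M\le n^{-7}$.

Each coordinate of $\hat\tau/(nB)$ has a program of length $O(\log n)$ and running time polynomial in $n$, with constants depending only on $T$. Its odd part is therefore on the list if $N\ge n^c$.

Outside an event of probability $1/n$ we have $G|\hat\tau-\tau|^2\le n^{-6}$. Then (1) and $G|\rho-h|^2\le B^2$ give
$$\|G[\tau(\rho-h)']\|\le nB^2(p/k)^{1/2}+Bn^{-3}\le1/n .$$
By Lemmas (3.1) and (3.2),
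$$[nR(T)]^{-1}\le J(h)+n^{-1/2}+8B^2/n\le(1+\varepsilon/2)J(h).$$
This shows both that $J(h)^{-1}\le(1+\varepsilon/2)nR(T)$ and that $nR(T)\ge(2B^2)^{-1}$. From (2),
$$NR_N(f)\le(1+\varepsilon/2)nR(T)+2B^2/n+k^{-1}\le(1+\varepsilon)nR(T).\qquad∎$$

**(4.7) PROOF OF THEOREM (4.3).** We use two known results.

*Inversion* (Impagliazzo and Luby (1989)). Suppose one-way functions do not exist. For every polynomial-time function $F$ and every $c$, there is a polynomial-time algorithm with the following property for infinitely many lengths $m$. Given $m$ and $F(x)$, with $x$ uniform in $\{0,1\}^m$, it returns $x^*$ such that $(x^*,F(x))$ is within $m^{-c}$ of $(x,F(x))$ in total variation.

*Pseudorandom functions* (Håstad et al. (1999), with Goldreich, Goldwasser and Micali (1986)). Suppose one-way functions exist. Then there are maps $F_\kappa:\{0,1\}^p\to\{0,1\}^p$, $\kappa\in\{0,1\}^p$, computable in polynomial time, with the following property. The acceptance probability of any polynomial-time algorithm that queries $F_\kappa$, with $\kappa$ uniform, changes negligibly when $F_\kappa$ is replaced by a uniformly random function.

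(i) *Polynomially many observations determine the score.* Let the key be uniform and, given the key, let $V_i=W_i+Z_i$ be a sample from $G_\kappa$. Let $\tilde G$ be the conditional law of $V_{m+1}$ given $V_1,\dots,V_m$, with density $\tilde g$ and score $\tilde\rho$.

The expected Kullback–Leibler divergence of $G_\kappa$ from $\tilde G$ is the conditional mutual information of $\kappa$ and $V_{m+1}$ given $V_1,\dots,V_m$. By exchangeability these numbers do not increase with $m$, and their sum is at most the entropy of $\kappa$. Hence the expected divergence is at most $B/m$.

The functions $y-\rho(y)$ and $y-\tilde\rho(y)$ are conditional means of a vector of norm at most $B$. Their Jacobians are the corresponding conditional covariances. So $d=\tilde\rho-\rho$ satisfies $|d|\le2B$ and $|\operatorname{div}d|\le B^2$.

Put $\psi=d'\tilde\rho-\operatorname{div}d$, so that $|\psi(y)|\le2B|y|+3B^2$. Integration by parts gives $\tilde G\psi=0$ and $G_\kappa\psi=G_\kappa|d|^2$. By the Schwarz inequality,
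$$G_\kappa|d|^2\le\int|\psi|\,|g-\tilde g|\le O(B^2)\Big(\int|g-\tilde g|\Big)^{1/2}.$$
The inequalities of Pinsker and Jensen now give
$$E\,G_\kappa|\tilde\rho-\rho|^2=O\big(B^2(B/m)^{1/4}\big). \tag{1}$$

(ii) *Proof of* (a). We have $V_{m+1}-\tilde\rho(V_{m+1})=E(W_{m+1}\mid V_1,\dots,V_{m+1})$. The derivatives of this conditional mean in the data are conditional covariances, so it is Lipschitz with a polynomial constant. Rounding the data to $p$ binary places changes it negligibly.

Take $m$ polynomial in $p$. Let $F$ map the key and all the bits used to generate $V_1,\dots,V_{m+1}$ to the rounded data. On an input of any length, $F$ uses the largest $p$ for which there are enough bits. Run the inverting algorithm polynomially many times and average the resulting values of $W_{m+1}$. If its error in total variation is $\delta$ and it is run $M$ times, this approximates the conditional mean with mean square error $O(B^2(\delta+1/M))$, apart from a negligible term.

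Subtract the average from $y=V_{m+1}$ and clip the coordinates at a polynomial level $H$. The clipping adds $O(B^4/H^2)$ to the mean square error. Use the reference sample for $V_1,\dots,V_m$. By (1), for any prescribed $b_1$ we obtain a polynomial-time function $\hat\rho$ such that, for infinitely many $p$,
$$E_\kappa E^*G_\kappa|\hat\rho-\rho|^2\le p^{-2b_1}. \tag{2}$$

The odd parts of the coordinates of $\hat\rho/H$ are on the list when $N\ge p^c$. By (3.1.1) and (4.6.1),
$$G_\kappa|\rho-h|^2\le G_\kappa[(\rho-h)'\rho]\le B\,(G_\kappa|\hat\rho-\rho|^2)^{1/2}+pHBk^{-1/2}.$$
Since $(2B^2)^{-1}\le J(h)\le I(G_\kappa)$, we also have
$$\|J(h)^{-1}-I(G_\kappa)^{-1}\|\le4B^4G_\kappa|\rho-h|^2 .$$
Insert these bounds in (4.6.2), and apply Markov's inequality over the keys to (2). As $I(G_\kappa)^{-1}\ge1$, assertion (a) follows for large enough $b_1$ and $c$.

(iii) *Proof of* (b). Let $r$ be uniform among the vectors in $\{-1,1\}^{p-1}$ with $r_1=1$, encoded as a string of $p$ bits. Let $\nu:\{0,1\}^p\to[-p,p]$ be a polynomial-time discretization of the normal quantile function. For a uniform argument, $\nu$ can be coupled with a standard normal variable with exponentially small mean absolute difference. Define
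$$w=\big(p\,r,\ p^b\nu(F_\kappa(r))\big)\in R^p .$$

Except with probability at most $2pe^{-p^2/2}$, all coordinates of $Z$ lie in $(-p,p)$. The signs of the first $p-1$ coordinates of $V$ then reveal $\pm r$, and with the key they reveal $W$. Let $h(y)$ be $y$ minus the value of $W$ decoded in this way, clipped to $[-p,p]^p$. This $h$ is odd and $h(V)=Z$ outside the exceptional event. Since $\rho(V)=E(Z\mid V)$,
$$J(h)=1-E(h(V)-Z)(h(V)-Z)'\ge1-1/p .$$

Now replace $F_\kappa$ by a random function. Among polynomially many observations, the values of $r$ are distinct except with negligible probability. The errors are therefore negligibly far, in total variation, from independent vectors whose last coordinate is $N(0,1+p^{2b})$ and independent of the others. For such errors the Bayes risk for $\theta_p$ is
$$\big[n/(1+p^{2b})+n^{1/2}\big]^{-1}\ge p^{2b}/(2n).$$

Consider the algorithm that uses its queries to simulate polynomially many repetitions of the estimation experiment. It accepts if the average of $n(T_p-\theta_p)^2$ is at most $p^{2b}/4$. Outside an event of negligible probability these losses are polynomially bounded. With enough repetitions, Hoeffding's inequality shows that it accepts a random function with negligible probability. By Markov's inequality, for large $p$ it accepts $F_\kappa$ with probability at least $\frac12$ whenever $nR(T)_{pp}<p^b$ under $G_\kappa$. Such keys therefore form a negligible fraction.

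(iv) Applied to $f(x)=x-\theta$, procedure (4.4) is a polynomial-time estimator. For the family in (iii), the conclusion of (a) would give it $NR(T)\le4$ for most keys and infinitely many $p$, since $|\theta|>B/2$ contributes negligibly to the risk. This contradicts (b) and proves the last assertion. ∎

## 5. Remarks and comments

**(5.1) On the risk.** A lower bound on $R(T)$ is a local minimax bound for every quadratic loss, because the prior concentrates on a shrinking neighborhood of $0$. Some averaging is needed to exclude superefficient estimators. If $f(x)=A(x-\theta)$ with a known $A$, substituting $Ax$ for $x$ gives the case treated in (2.5). The upper bounds hold uniformly over (2.1) and do not use knowledge of $A$.

**(5.2) On the gap between $J$ and $I(G)$.** The gap can be large without any conjecture, even for a known $G$. In (4.7.iii), replace $F_\kappa$ by one function chosen at random. For a fixed $h$ whose size and supremum are at most $p^{\log p}$, the entry $J(h)_{pp}$ is an average of $2^{p-2}$ independent terms bounded by $3p^{2\log p}$. Its mean is at most $p^{-2b}$ plus a negligible amount. By Hoeffding's inequality and a union bound over circuits, for large $p$ some function gives $J(h)_{pp}\le3p^{-2b}$ for all these $h$. Yet $I(G)\ge1-1/p$.

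The loss in Theorem (4.3.b) is purely computational. If the exact $\tilde\rho$ of (4.7.i), clipped and rescaled, is added to the list, the proof of (4.3.a) gives the classical bound from polynomially many observations, for most keys of every samplable family.

**(5.3) On what is not proved.** The law $Q$ behind (4.1.c) depends on the direction $v$. We do not know whether one law serves for all directions. The proof of (3.5) relies on solving an equation in one variable.

Theorem (4.1) compares procedures at the same sample size, whereas Theorem (4.2) needs $N\ge n^c$ to obtain its reference sample. Unlike Fabian's procedure, ours are told $N$ and a bound $B$ in advance. We need more smoothness than he does, global bounds on $f$ and a finite variance, but no unimodality.

**(5.4) On the methods.** Lemma (3.2) combines the van Trees inequality (see Gill and Levit (1995)) with the projection of Hájek (1968). Fitting a score by integration by parts is the method of Cox (1985) and Hyvärinen (2005). The greedy construction in (4.5.i) follows Trevisan, Tulsiani and Vadhan (2009).

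The minimax step in (3.5) is the one used for pseudoentropy by Barak, Shaltiel and Wigderson (2003) and by Vadhan and Zheng (2012). The variational form of Fisher information, and the role of $2\dot w-w^2$ for least informative laws, go back to Huber (1964). The enumeration of programs is the device of Levin (1973), and learning by inversion is due to Impagliazzo and Levin (1990).

**(5.5) Computational aspects.** No attempt has been made to keep the exponents small, and (4.4) is not meant for use as it stands. Its list may be replaced by any $k$ odd functions bounded by 1 that include the $\chi_j$, and (4.6.2) remains valid. Theorem (4.1) shows that, under our assumptions and up to polynomial factors in cost, the search for better estimators can be confined to the search for better transformations.
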